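# Recovering the Latent History of a Nonlinear Matérn Spatio-Temporal Model from One Noisy Snapshot: The Exact Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Gaussian random functional dynamic spatio-temporal model, a latent field passes repeatedly through an unknown function $g$, receives a spatial innovation at each step, and is seen through an unknown function $f$ in spatially correlated noise. We determine when this structure can be recovered from one realization on a bounded open region of $\mathbb R^d$. Let the initial field and the innovations be Matérn with known smoothness $\nu$, let the initial mean be smooth, and let the noise be Matérn with smoothness $\mu$. Let $f$ and $g$ be real analytic, with no axis of symmetry and no periodic derivative, as holds almost surely under squared exponential Gaussian process priors.

If $\nu\le\mu+d/4$, the snapshot at a single time $T$ determines $T$, the latent fields at all times $0,\dots,T$, and the derivatives of $f$ and $g$, up to affine changes of units of the states. If $\nu>\mu+d/4$, the joint law of all snapshots up to time $T$ is equivalent to that of pure noise. The posterior under dense sampling is therefore consistent in the first case, and in the second it excludes no latent event of positive prior probability. When $f$ is affine, exact recovery fails for every $\nu$ and $\mu$.

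## 1 Introduction

Guha and Bhattacharya (2014) introduced the Gaussian random functional dynamic spatio-temporal model (GRFDSTM) so that nonlinear dynamics could be fitted without choosing their form. They motivate it by a reconstruction problem: find the observational function $f$, the evolutionary function $g$ and the hidden signal $X$. Whether this is possible is left open. Their identifiability theorem treats four scalar parameters after eleven others have been fixed, and it concerns the law of the data. An environmental study, however, supplies one realization, over a bounded region, at finitely many times.

We solve the reconstruction problem for such data, under dense spatial sampling, when the spatial kernels are Matérn, the latent smoothness $\nu$ is known, and $f,g$ are analytic and free of two explicit symmetries. There are two regimes. If the latent fields are at most $d/4$ derivatives smoother than the noise, one snapshot suffices. This single scalar surface is built from $T+2$ independent random fields and two unknown functions. It determines all of them, up to units and additive constants, although $f$ and $g$ need not be injective. If the latent fields are any smoother and the initial mean is smooth, all the snapshots together cannot establish with certainty that a signal is present.

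Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the recovery theorem, its converse and a version without analyticity. Section 5 gives the Bayesian consequences. All proofs are in the Appendix.

## 2 Existing Approaches to the Recovery of Latent Processes

One line of work identifies a latent model from the *law* of the observations. Gassiat, Le Corff and Lehéricy (2020) remove additive noise of unknown distribution from a hidden Markov chain, and Hälvä et al. (2021) add an unknown injective observation map. The recent identifiability theorems of Balsells-Rodas et al. (2026) and Tolle et al. (2026) also use injectivity. Chen et al. (2024) relax it by assuming that the state is a function of a window of observations. Our setting differs, since a finite number of snapshots need not determine their own law, and recoverability of the state is what we must prove.

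A second line is infill asymptotics (Stein, 1999; Zhang, 2004), where quadratic variations are a standard tool (Istas and Lang, 1997). Anderes and Chatterjee (2009) use them to recover a deformation of the plane from one noiseless realization. The number $d/4$ is familiar for sums of Gaussian fields. For two independent fractional Brownian motions, the sum is equivalent to the rougher one exactly when their indices differ by more than $1/4$ (Cheridito, 2001; van Zanten, 2007). Anderes (2010, Theorem 4) estimates the amplitudes of two components in $\mathbb R^d$ when the gap is less than $d/4$. Chong, Delerue and Mies (2022) estimate stochastic volatilities in mixed processes on the line. These results concern amplitudes, and in the Gaussian case the summands themselves cannot be separated.

A third line shows that quadratic variation can reveal hidden variables. This occurs in filtering with signal dependent noise (Crisan, Kouritzin and Xiong, 2009). Yor (1979) showed that a scalar Brownian martingale can generate the filtration of a multidimensional Brownian motion. We borrow the idea of iterating brackets from this literature. There the coefficients are known, whereas here the functions, the number of hidden fields and the noise covariance are unknown.

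## 3 The Model under Dense Spatial Sampling

The model is

$$Y(s,t)=f(X(s,t))+\epsilon(s,t)\quad(t\ge0),\qquad X(s,t)=g(X(s,t-1))+\eta(s,t)\quad(t\ge1).$$

A *Matérn field* of smoothness $\nu>0$ and amplitude $\tau>0$ is a continuous centered stationary Gaussian field with covariance

$$\int_{\mathbb R^d}e^{i\omega\cdot(s-s')}\,\tau^2(\kappa^2+|\omega|^2)^{-\nu-d/2}\,d\omega$$

for some $\kappa>0$. Its paths are locally in the Hölder class $C^\alpha$ for every noninteger $\alpha<\nu$. Unless stated otherwise we assume the following.

**(A)** The fields $X(\cdot,0)-m$, $\eta(\cdot,t)$ and $\epsilon(\cdot,t)$ are independent Matérn fields, and the laws of the last two do not depend on $t$. The first two have smoothness $\nu$, with amplitudes $\tau_0$ and $\tau$. The noise has smoothness $\mu$. The mean $m$ is locally $C^\beta$ for some $\beta>\nu$.

Until Section 5, $f$ and $g$ are fixed unknown functions. Call $h:\mathbb R\to\mathbb R$ *admissible* if it is real analytic, $h'$ is not periodic, and the graph of $h$ has no vertical axis of symmetry. Examples are $e^x$, $\tanh x$, $x^3$ and the Ricker map $xe^{1-x}$. An admissible $h$ is not affine, and

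$$h\circ A-h\circ B\ \text{is constant, with } A,B\ \text{invertible affine}\quad\Longrightarrow\quad A=B.\tag{1}$$

Indeed, translations and reflections are excluded as values of $AB^{-1}$ by definition. Any other map would force $h$ to be constant, by iteration towards its fixed point.

### 3.1 What Is to Be Recovered

Let $D\subset\mathbb R^d$ be nonempty, bounded and open. The *snapshot* at time $t$ is the restriction of $Y(\cdot,t)$ to $D$. Spaces of continuous functions carry the topology of locally uniform convergence.

Two ambiguities are unavoidable. An affine change of the state can be absorbed in the parameters. Also, a constant can be moved between $f$ and $\epsilon$, or between $g$ and $\eta$, without changing the null sets of the law on $D$. We therefore fix distinct sites $s_1,s_2\in D$ and use the units

$$\ell_t(x)=X(s_1,t)+x\{X(s_2,t)-X(s_1,t)\}.$$

These maps are almost surely invertible. Put

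$$X^\circ(s,t)=\ell_t^{-1}(X(s,t))\quad(s\in D),\qquad f_t^\circ=(f\circ\ell_t)',\qquad g_t^\circ=(\ell_t^{-1}\circ g\circ\ell_{t-1})',$$

$$\Theta=\big(T;\ X^\circ(\cdot,0),\dots,X^\circ(\cdot,T);\ f_T^\circ;\ g_1^\circ,\dots,g_T^\circ\big).$$

We say that data *determine* a quantity over a class of models if one Borel function of the data equals that quantity almost surely under every model of the class. The function may depend on $D,s_1,s_2$ and $\nu$. It may not depend on $f,g,m,\mu$, the amplitudes or the ranges.

## 4 Identifiability from a Single Realization

### 4.1 Recovery of the Whole History

**Theorem 4.1.** *Over the class of models satisfying (A), with $f,g$ admissible and $\nu\le\mu+d/4$, the following hold.*

*(a) The single snapshot $Y(\cdot,T)$, where $T\ge0$ is unknown, determines $\Theta$.*

*(b) If $T\ge2$, the snapshots at times $1,\dots,T$ also determine the maps $\ell_t^{-1}\circ\ell_0$ for $t\le T$. Thus they determine $X$ on $D\times\{0,\dots,T\}$, $f$ and $g$, up to one common affine change of the state and additive constants in $f$ and $g$.*

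Subtracting the recovered signal gives $\epsilon(\cdot,T)$ up to a constant, and the innovations follow in the same way. The proof of (a) never uses that the same $g$ acts at each step, so it also covers time-varying admissible evolutionary functions.

The mechanism is as follows. The signal is $F(\xi(s))$, where $\xi$ collects the initial field and the innovations and $F$ is an unknown function of $T+1$ variables. Fine scale fluctuations of the snapshot reveal $|\nabla F|^2(\xi(s))$ up to a constant. This new field contains no noise, and its fluctuations reveal further differential invariants of $F$. We show that these invariants determine $F$ and $\xi(s)$ up to a rigid motion, and that the recursive form of $F$ forces the motion to act on each time separately.

### 4.2 Sharpness of the Threshold

**Theorem 4.2.** *Let $f,g,m$ be infinitely differentiable and $\nu>\mu+d/4$. The initial field may have any smoothness $\nu_0\ge\nu$. Let $\mathbf Y$ and $\boldsymbol\epsilon$ be the restrictions of $Y$ and $\epsilon$ to $D\times\{0,\dots,T\}$. For every event $E$ of positive probability defined by the latent process, the law of $\mathbf Y$ given $E$ is equivalent to the law of $\boldsymbol\epsilon$. Consequently $P(E\mid\mathbf Y)>0$ almost surely.*

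So no nondegenerate function of the latent process is determined, even if all parameters are known. For example, in the plane with exponentially correlated noise ($\mu=1/2$), the history is recovered for $\nu=1/2$ and $\nu=1$, but not for any $\nu>1$.

The two theorems can be applied to an intermediate layer as well.

**Corollary 4.3.** *Let $f,g$ be admissible, $m$ infinitely differentiable, $\nu\le\mu+d/4$ and $T\ge1$. Suppose that the initial field has known smoothness $\nu_0>\nu$. Then $Y(\cdot,T)$ determines $X^\circ(\cdot,t)$ for $1\le t\le T$. It determines $X^\circ(\cdot,0)$ if and only if $\nu_0\le\nu+d/4$.*

Take $\nu=\mu+d/4$ and $\nu_0=\mu+d/2$. The initial field cannot be recovered from its own snapshot, by Theorem 4.2 with $T=0$ and $\nu_0$ in place of $\nu$. Yet it can be recovered from any later snapshot, because the innovation acts as a relay.

### 4.3 The Roles of Analyticity and Nonlinearity

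With three snapshots, analyticity is not needed to recover the later states.

**Theorem 4.4.** *Let $D$ be connected and $T\ge3$. Consider the models satisfying (A) with $\nu\le\mu+d/4$ in which $f,g\in C^\infty$, $g'\ne0$ almost everywhere, the zeros of $f''$ are isolated, and $f'$ and $f'''$ have no common zero. Over this class, the snapshots at times $1,\dots,T$ determine:*

*(a) $X^\circ(\cdot,t)$, and $f_t^\circ$ on its range, for $2\le t\le T$;*

*(b) $g_t^\circ$ on the range of $X^\circ(\cdot,t-1)$, for $3\le t\le T$.*

Nonlinearity of $f$, in contrast, is essential.

**Proposition 4.5.** *If $f$ is affine and $T\ge1$, then for all $\nu$ and $\mu$ the snapshots up to time $T$ do not determine $X^\circ(\cdot,T)$, even if all parameters are known.*

## 5 Prior Specification and Posterior Consistency

As in the GRFDSTM, let $f$ and $g$ now be Gaussian random functions with linear means and nondegenerate squared exponential kernels, independent of the spatial fields given the parameters. Fix $\nu,\mu$ and $T$. Give the remaining parameters any proper prior under which $m$ is infinitely differentiable and the parameters of $\epsilon$ are independent of the others. Let $s_1,s_2,\dots$ be distinct sites that are dense in $D$. "Almost surely" refers here to the joint law of parameters and data.

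**Theorem 5.1.** *(a) If $\nu\le\mu+d/4$, the posterior of $\Theta$ given $Y(s_1,T),\dots,Y(s_n,T)$ converges weakly to the point mass at $\Theta$, almost surely.*

*(b) If $\nu>\mu+d/4$, let $E$ be any event concerning $(f,g,X)$ with prior probability in $(0,1)$. Its posterior probability given $\{Y(s_i,t):i\le n,\ t\le T\}$ converges almost surely to a limit in $(0,1)$.*

Both parts persist if an independent nugget, meaning i.i.d. centered errors, is added to the observations. In (a), averaging over sites that tend to $s$ recovers $Y(s,T)$. In (b), the new data are a randomization of $\mathbf Y$.

## 6 Discussion and Concluding Remarks

In a linear model, any smooth surface can be moved from the signal to the noise. A nonlinear observation ties the size of the fine fluctuations to the level of the state, and this removes the ambiguity whenever those fluctuations are detectable. The choice of the two Matérn smoothness parameters thus decides what dense monitoring can achieve.

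The results have limits. We prove no convergence rate, and since the argument iterates quadratic variations, we do not claim that remote states can be estimated well from moderate samples. We do not cover an initial field rougher than the innovations, an infinite past, or the squared exponential *spatial* kernels used in the computations of Guha and Bhattacharya (2014).

## Appendix

Put $\xi_0=X(\cdot,0)/\tau_0$, $\xi_t=\eta(\cdot,t)/\tau$ and $\xi=(\xi_0,\dots,\xi_T)$. The components of $\zeta=\xi-E\xi$ are independent Matérn fields of amplitude one. For $p\in\mathbb R^{T+1}$ define

$$x_0(p)=\tau_0p_0,\qquad x_t(p)=g(x_{t-1}(p))+\tau p_t,$$

so that $X(s,t)=x_t(\xi(s))$. Write $\Gamma(G,H)=\nabla G\cdot\nabla H$. Constants $C$ do not depend on the scale indices $j,l$. We use two standard results.

**Result A.1** (Blackwell's theorem and Doob's factorization lemma; Dellacherie and Meyer, 1978). *Let $V,W$ be Borel maps from a Borel subset of a Polish space into Polish spaces. If $W$ is constant on each fiber of $V$, then $W=\Lambda\circ V$ for a Borel map $\Lambda$.*

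**Result A.2** (Bogachev, 1998, Theorems 2.4.5 and 2.5.2). *Let $\gamma$ be a centered Gaussian measure on a separable Fréchet space. Translations by elements of its Cameron–Martin space preserve $\gamma$-null sets. A Borel set whose measure is unchanged by all these translations has measure $0$ or $1$.*

### Proof of Theorem 4.1

**Step 1: brackets that remove the noise.** Fix an integer $N>\nu+d+1$. Choose a real $\psi\in C^\infty$, supported in the unit ball and orthogonal to all polynomials of degree less than $N$, normalized so that

$$k(\omega)=|\hat\psi(\omega)|^2|\omega|^{-2\nu}\qquad\text{satisfies}\qquad\int k(\omega)|\omega|^{-d}\,d\omega=1.$$

Here $\hat\psi(\omega)=\int e^{-i\omega\cdot s}\psi(s)\,ds$. The function $k$ is $O(|\omega|^{2d+2})$ at zero and decays rapidly at infinity. With $\psi_j=2^{jd}\psi(2^j\cdot)$ and $\phi\in C_c(D)$, set

$$Q_j(u,v;\phi)=2^{2j\nu}\int\phi\,(\psi_j*u)(\psi_j*v),\qquad [u,v](\phi)=\lim_{n\to\infty}\frac1{n^2}\sum_{j=1}^{n^2}Q_j(u,v;\phi).$$

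We put $Q_j=0$ for the finitely many $j$ with $2^{-j}\ge\operatorname{dist}(\operatorname{supp}\phi,D^c)$. The bracket is bilinear, uses only values on $D$, and ignores additive constants.

**Lemma A.3.** *Assume (A) and $\nu\le\mu+d/4$. Let $G,H\in C^\infty(\mathbb R^{T+1})$, $\phi\in C_c(D)$ and $\epsilon=\epsilon(\cdot,t)$. Almost surely:*

*(a) $[G(\xi),H(\xi)](\phi)=\int\phi\,\Gamma(G,H)(\xi)$;*

*(b) $[G(\xi),\epsilon](\phi)=0$;*

*(c) $n^{-2}\sum_{j\le n^2}\{Q_j(\epsilon,\epsilon;\phi)-EQ_j(\epsilon,\epsilon;\phi)\}\to0$. In particular $[\epsilon,\epsilon](\phi)=0$ if $\int\phi=0$.*

*Proof.* Let $u,v$ be jointly stationary centered Gaussian fields with cross-spectral density $S_{uv}$. Since $\operatorname{Cov}(u(s)^2,v(s')^2)=2\operatorname{Cov}(u(s),v(s'))^2$, Young's inequality and Plancherel's identity give

$$\Big|\operatorname{Cov}\Big(\int\phi u^2,\int\phi v^2\Big)\Big|\le C\int|S_{uv}|^2.\tag{2}$$

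(a) We may assume that $\beta<\nu+1$ and that $\beta$ is not an integer. Choose a noninteger $\alpha<\nu$ so close to $\nu$ that $\nu-\alpha<d/4$ and $\alpha+\alpha'>2\nu$, where $\alpha'=\min\{\alpha+\min(\alpha,1),\beta\}$.

Let $P_s$ be the Taylor polynomial of $\xi$ at $s$ of degree $\lfloor\alpha\rfloor$. For $|y-s|\le2^{-j}$ we have $\xi(y)-P_s(y)=O(2^{-j\alpha})$, and both terms are within $O(2^{-j\min(\alpha,1)})$ of $\xi(s)$. Hence

$$G(\xi(y))=G(P_s(y))+\nabla G(\xi(s))\cdot\{\xi(y)-P_s(y)\}+O(2^{-j\alpha'}).$$

Integrate against $\psi_j(s-y)$. The smooth function $G\circ P_s$ contributes $O(2^{-jN})$, the polynomial $P_s$ contributes zero, and $E\xi$ contributes $O(2^{-j\beta})$. So, uniformly on $\operatorname{supp}\phi$ and with constants depending on the path,

$$\psi_j*G(\xi)=\nabla G(\xi)\cdot(\psi_j*\zeta)+O(2^{-j\alpha'}),\qquad\psi_j*\zeta=O(2^{-j\alpha}).\tag{3}$$

With $w_j=2^{j\nu}\psi_j*\zeta$, it follows that

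$$Q_j(G(\xi),H(\xi);\phi)=\int\phi\,(\nabla G(\xi)\cdot w_j)(\nabla H(\xi)\cdot w_j)+o(1).$$

For a fixed unit vector $v$, the field $v\cdot w_j$ has spectral density at most $k(2^{-j}\omega)|\omega|^{-d}$. Its variance tends to $1$, by rescaling $\omega$ and monotone convergence. By (2), the integral of $(v\cdot w_j)^2$ against a fixed test function has variance $O(2^{-jd})$. Borel–Cantelli, applied to countably many test functions, shows that the positive measures $(v\cdot w_j)^2ds$ converge vaguely to $ds$ almost surely. By polarization, $w_jw_j^\top ds\to I\,ds$ vaguely almost surely. This holds for all test functions at once, including random ones, and proves (a).

(b) Since $2\mu+d\ge2\nu+d/2$, the spectral density of $\epsilon$ is at most $C|\omega|^{-2\nu-d/2}$. That of $2^{j\nu}\psi_j*\epsilon$ is therefore at most

$$Ck(2^{-j}\omega)|\omega|^{-d/2}\le C2^{-jd/2}.\tag{4}$$

Given $\xi$, the variable $Q_j(G(\xi),\epsilon;\phi)$ is centered Gaussian. By (3) and (4) its variance is $O(2^{j(2\nu-2\alpha-d/2)})$, which is summable.

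(c) By (2) and the first bound in (4),

$$\operatorname{Var}\sum_{j\le J}Q_j(\epsilon,\epsilon;\phi)\le C\sum_{j,l\le J}\int k(2^{-j}\omega)k(2^{-l}\omega)|\omega|^{-d}\,d\omega\le CJ,$$

because $\sum_lk(2^{-l}\omega)$ is bounded. The averages in (c) thus have variance $O(n^{-2})$, and Borel–Cantelli applies. By stationarity, $EQ_j$ is a multiple of $\int\phi$. ∎

**Step 2: rigidity of the recursion.** A *chain of length $T$* is a function $F=f\circ x_T$ on $\mathbb R^{T+1}$ with $f,g$ real analytic and not affine. A second chain, with its own functions and amplitudes, is marked by tildes.

**Lemma A.4.** *Let $F,\tilde F$ be chains of length $T$, and let $R$ be a rigid motion such that $\tilde F\circ R-F$ is constant. Then there are invertible affine maps $A_0,\dots,A_T$ of $\mathbb R$ with $\tilde x_t\circ R=A_t\circ x_t$, and the functions*

$$\tilde f\circ A_T-f,\qquad\tilde g\circ A_{t-1}-A_t\circ g\quad(1\le t\le T)\tag{5}$$

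*are constant.*

*Proof.* We first show that a chain has no constant directional derivative in a nonzero direction $v$. We have $\partial_vF=f'(x_T)\,\partial_vx_T$. The second factor does not depend on $p_T$, while the first is nonconstant in $p_T$ for any values of the other coordinates. So a constant $\partial_vF$ forces $\partial_vx_T\equiv0$. For $T=0$ this gives $v=0$. For $T\ge1$, write $v=(v',v_T)$ and $G=g\circ x_{T-1}$, which is a chain of length $T-1$. Then $\partial_{v'}G=-\tau v_T$, so $v'=0$ by induction, and hence $v_T=0$.

We now prove the lemma by induction. The case $T=0$ is immediate. For $T\ge1$, put $y=\tilde x_T\circ R$, and let $v$ be the vector that the linear part of $R$ sends to the last basis vector $e_T$. Then $\partial_vy=\tilde\tau$.

On a small ball where $f'(x_T)\ne0$, the hypothesis gives $x_T=q(y)$ for an analytic function $q$. Therefore

$$\tau=q'(y)\,\partial_{p_T}y,\qquad\partial_vx_T=\tilde\tau\,q'(y).$$

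The first identity shows that $q'(y)$ and $\partial_{p_T}y$ do not vanish. Differentiating the second in $p_T$ then gives $q''(y)=0$. Thus $y=A_T\circ x_T$ for an invertible affine $A_T$, on the ball and, by analyticity, everywhere. As $x_T$ is onto, $\tilde f\circ A_T-f$ is constant.

It also follows that $\partial_vx_T=\partial_{v'}G+\tau v_T$ is constant. So $v'=0$ by the first paragraph, and $R(p',p_T)=(R'p',\pm p_T+c)$ for a rigid motion $R'$. Setting $p_T=0$ in $y=A_T\circ x_T$ shows that

$$\tilde g\circ\tilde x_{T-1}\circ R'-(A_T\circ g)\circ x_{T-1}$$

is constant. Apply the induction hypothesis to these two chains of length $T-1$. ∎

**Step 3: the invariants give coordinates.** We index functions by finite binary trees. Let $\bullet$ be the tree with one leaf, $a\vee b$ the tree with subtrees $a$ and $b$, and $|a|$ the number of leaves. Define

$$F_\bullet=F,\qquad F_{a\vee b}=\Gamma(F_a,F_b).$$

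We use the following fact twice.

$(*)$ Let $u,\tilde u$ be local coordinate systems on $\mathbb R^{T+1}$, and let $R=\tilde u^{-1}\circ u$. If $\Gamma(\tilde u_i,\tilde u_j)\circ R=\Gamma(u_i,u_j)$ for all $i,j$, then $R$ is locally a rigid motion.

Indeed, $Du=(D\tilde u\circ R)\,DR$, so the hypothesis says that $DR$ is orthogonal at every point.

**Lemma A.5.** *For every chain, the vectors $\nabla F_a(p)$ with $|a|\ge2$ span $\mathbb R^{T+1}$ for almost every $p$.*

*Proof.* By analyticity it is enough to find one such $p$. We use induction on $T$.

First we show that the gradients span somewhere when $a=\bullet$ is also allowed. Let $r$ be the largest dimension of their span, which is attained on a dense open set. Near a point of this set with $f'(x_T)\ne0$, choose $u_1,\dots,u_r$ among the $F_a$ with independent gradients, and complete them to coordinates on a coordinate box $U$. Let $\mathcal B$ be the class of smooth functions on $U$ that depend only on $u=(u_1,\dots,u_r)$.

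Every $F_a$ lies in $\mathcal B$, by maximality of $r$. In particular $\Gamma(u_i,u_j)\in\mathcal B$, so $\mathcal B$ is closed under $\Gamma$ by the chain rule. Since $\nabla F=f'(x_T)\nabla x_T$, we also have $x_T\in\mathcal B$. For $T=0$ this gives $r=1$. For $T\ge1$ and $G=g\circ x_{T-1}$,

$$\Gamma(x_T,x_T)=G_{\bullet\vee\bullet}+\tau^2,\qquad\Gamma(x_T,G_b)=G_{\bullet\vee b}.$$

Hence $G_a\in\mathcal B$ for all $|a|\ge2$, by induction on the tree. By the induction hypothesis on $T$, the gradients of these functions span $\mathbb R^T\times\{0\}$ at almost every point of $U$. Adding $\nabla x_T$ gives $r=T+1$.

Now suppose that the gradients with $|a|\ge2$ span nowhere. Then there is a coordinate box with coordinates $(u_1,\dots,u_T,F)$, where $u_i=F_{a_i}$ and $|a_i|\ge2$, on which every $F_a$ with $|a|\ge2$ depends only on $u$. This includes $\Gamma(u_i,u_j)$, $\Gamma(u_i,F)$ and $\Gamma(F,F)$. By $(*)$, for small $\theta$ the shift $(u,F)\mapsto(u,F+\theta)$ agrees near the center $p$ of the box with a rigid motion $R_\theta$. By analyticity, $F\circ R_\theta=F+\theta$ everywhere.

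Lemma A.4 gives an affine $A_\theta$ with $x_T\circ R_\theta=A_\theta\circ x_T$, so that $f\circ A_\theta=f+\theta$. For $\theta\ne0$ this map has no fixed point. It is therefore a translation, by the nonzero amount $x_T(R_\theta p)-x_T(p)$, which tends to zero with $\theta$. Thus $f'$ has arbitrarily small periods and $f$ is affine, a contradiction. ∎

The next lemma is an instance of Cartan's method of equivalence (see Olver, 1995).

**Lemma A.6.** *Let $F,\tilde F$ be real analytic on $\mathbb R^{T+1}$. Suppose that $F_a(p)=\tilde F_a(\tilde p)$ for all $|a|\ge3$, and that the $\nabla F_a(p)$ with $|a|\ge2$ span. Then there is a rigid motion $R$ with $Rp=\tilde p$ such that $\tilde F\circ R-F$ is constant.*

*Proof.* Choose trees $a_0,\dots,a_T$ with $|a_i|\ge2$ such that $u_i=F_{a_i}-F_{a_i}(p)$ are coordinates near $p$. Put $\tilde u_i=\tilde F_{a_i}-\tilde F_{a_i}(\tilde p)$. The Gram matrices $M=(F_{a_i\vee a_j})$ and $\tilde M$ satisfy $M(p)=\tilde M(\tilde p)$, so the $\tilde u_i$ are coordinates near $\tilde p$. For every tree $b$, the chain rule gives

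$$\frac{\partial F_b}{\partial u_j}=\sum_i(M^{-1})_{ji}\,F_{b\vee a_i}.$$

By iteration, every derivative of $F_b$ of positive order in the coordinates $u$ is a polynomial in $1/\det M$ and the $F_c$ with $|c|\ge3$. The same polynomial serves for $\tilde F_b$. So the analytic functions $F_b\circ u^{-1}$ and $\tilde F_b\circ\tilde u^{-1}$ differ near $0$ by a constant, which is zero if $|b|\ge3$.

Taking $b=a_i\vee a_j$ and using $(*)$ shows that $\tilde u^{-1}\circ u$ agrees near $p$ with a rigid motion $R$. Taking $b=\bullet$ shows that $\tilde F\circ R-F$ is constant near $p$, and hence everywhere. ∎

**Step 4: conclusion.** Let $\Phi\subset C_c(D)$ consist of bump functions of integral one on the rational balls with closure in $D$, together with their differences. A continuous function orthogonal to $\Phi$ vanishes. One orthogonal to the members of $\Phi$ of integral zero is constant.

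A *configuration* is a tuple $(T,f,g,\tau_0,\tau,\xi,\epsilon)$, with $f,g$ admissible and $\xi,\epsilon$ continuous on $D$. Its snapshot is $Y=F(\xi)+\epsilon$, where $F=f\circ x_T$. Call it *good* if:

1. For all trees $a,b$ and all $\phi\in\Phi$, we have $[F_a(\xi),F_b(\xi)](\phi)=\int\phi F_{a\vee b}(\xi)$ and $[F_a(\xi),\epsilon](\phi)=0$. Also $[\epsilon,\epsilon](\phi)=0$ when $\int\phi=0$.
2. For every rational $s\in D$, the vectors $\nabla F_a(\xi(s))$ with $|a|\ge2$ span.
3. $X(s_1,t)\ne X(s_2,t)$ for $0\le t\le T$.

Under every model of the class, the configuration is almost surely good. Condition 1 is Lemma A.3. Condition 2 follows from Lemma A.5, since $\xi(s)$ has a density. Condition 3 holds since $\xi_t(s_1)-\xi_t(s_2)$ has a density and is independent of the past.

Good configurations form a Borel set, when $f,g$ are regarded as points of $C^\infty(\mathbb R)$. Indeed, analyticity is expressed by countably many bounds on derivatives, the functions with a symmetry form a countable union of closed sets, and conditions 1–3 involve countably many limits and determinants. By Result A.1, it remains to show that two good configurations with the same snapshot have the same $\Theta$.

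For $\phi\in\Phi$ of integral zero, $[Y,Y](\phi)=\int\phi F_{\bullet\vee\bullet}(\xi)$. So $F_{\bullet\vee\bullet}(\xi)-\tilde F_{\bullet\vee\bullet}(\tilde\xi)$ is constant. Put $W_\bullet=Y$, and $W_a=F_a(\xi)$ for $|a|\ge2$. Whenever $|a|+|b|\ge3$, condition 1 gives

$$[W_a,W_b](\phi)=\int\phi\,W_{a\vee b}\qquad(\phi\in\Phi).$$

As brackets ignore constants, induction on the tree yields

$$F_a(\xi)=\tilde F_a(\tilde\xi)\quad\text{on }D\qquad\text{for all }|a|\ge3.$$

At a rational site, the Gram matrix $(F_{a\vee b}(\xi(s)))_{|a|,|b|\ge2}$ has rank $T+1$. Hence $T=\tilde T$.

Lemmas A.6 and A.4 now give, for each rational $s$, affine maps $A_{t,s}$ that satisfy (5) and $\tilde X(s,t)=A_{t,s}(X(s,t))$. By (1) for $\tilde f$, the map $A_{T,s}$ does not depend on $s$. By (1) for $\tilde g$ and downward induction on $t$, no $A_{t,s}$ does. Continuity gives $\tilde X(\cdot,t)=A_t\circ X(\cdot,t)$ on $D$, so $\tilde\ell_t=A_t\circ\ell_t$. Together with (5), this gives $\tilde\Theta=\Theta$ and proves (a).

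For (b), apply the same argument to each snapshot at times $1,\dots,T$. The maps $A_t$ obtained from different snapshots agree, because $X(\cdot,t)$ is not constant. Now $\tilde f\circ A_t-f$ is constant for all $1\le t\le T$, so $A_1=\dots=A_T$ by (1). Comparing (5) at $t=1$ and $t=2$ shows that $\tilde g\circ A_0-\tilde g\circ A_1$ is constant, so $A_0=A_1$. Thus $\tilde\ell_t^{-1}\circ\tilde\ell_0=\ell_t^{-1}\circ\ell_0$, and Result A.1 applies again. ∎

### Proof of Theorem 4.2

Here $F=(f\circ x_t)_{0\le t\le T}$ is vector valued, and $\mathbf Y=F(\xi)+\boldsymbol\epsilon$. Let $\gamma$ be the law of $\boldsymbol\epsilon$ on $C(D)^{T+1}$. Steps 1–3 show that the law of $\mathbf Y$ is absolutely continuous with respect to $\gamma$. For this we may assume that $F$ has compact support, since $\xi$ is almost surely bounded on $D$.

**Step 1: periodization.** We follow Bachmayr, Cohen and Migliorati (2018). Let $\chi$ be smooth and even, equal to one on the unit ball and supported in the ball of radius two. A Matérn covariance $c$ is smooth away from the origin, with exponentially decaying derivatives. So $c\{1-\chi(\cdot/L)\}\to0$ in the Schwartz space as $L\to\infty$. For large $L>\operatorname{diam}D$, the Fourier transform of $c\chi(\cdot/L)$ therefore lies between $1/2$ and $3/2$ times that of $c$.

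Periodizing $c\chi(\cdot/L)$ with period $4L$ gives a periodic field with the same law on $D$. We also extend $m|_D$ to a smooth periodic function. After rescaling space, all fields live on $(\mathbb R/2\pi\mathbb Z)^d$. The Fourier coefficients of $\zeta$ at $\omega\in\mathbb Z^d$ have variances at most $C(1+|\omega|)^{-2\nu-d}$. Those of $\boldsymbol\epsilon$ have variances comparable to $(1+|\omega|)^{-2\mu-d}$.

**Step 2: paralinearization.** We use a form of Bony's (1981) decomposition in which each coefficient depends only on coarser scales. For $j\ge1$, let $\zeta^{(j)}$ be the part of $\zeta$ with $2^{j-1}\le|\omega|<2^j$, and put $\xi^{<j}=\xi-\sum_{i\ge j}\zeta^{(i)}$. Since $2\nu>\mu+d/2$, there is a noninteger $\alpha<\nu$ with $2\alpha>\mu+d/2$.

For every $q\ge2$ we have $E\|\zeta^{(j)}\|_{L^q}^q\le C2^{-j\nu q}$ and $\|\zeta^{(j)}\|_\infty\le C2^{jd/q}\|\zeta^{(j)}\|_{L^q}$. Take $q$ large and use Borel–Cantelli and Bernstein's inequality. Almost surely, for every integer $n\ge0$ and uniformly in $\theta\in[0,1]$,

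$$\|\zeta^{(j)}\|_{C^n}=O(2^{j(n-\alpha)}),\qquad\|H(\xi^{<j}+\theta\zeta^{(j)})\|_{C^n}=O(2^{j(n-\alpha)_+})\tag{6}$$

for every smooth $H$. For $H$ the identity, the second bound follows by summing the first. In general it follows from the chain rule and $\sum_i(n_i-\alpha)_+\le(\sum_in_i-\alpha)_+$.

Let $b_j=DF(\xi^{<j})$, and obtain $a_j$ from $b_j$ by the Fourier multiplier $\chi(2^{3-j}\omega)$. This is convolution with a kernel of bounded $L^1$ norm, integral one and vanishing moments. So $\|a_j\|_\infty$ is bounded by a deterministic constant and, for an integer $n'>\alpha$,

$$\|b_j-a_j\|_{C^n}\le C2^{-jn'}\|b_j\|_{C^{n+n'}}=O(2^{j(n-\alpha)}).$$

By Taylor's formula, $r_j=F(\xi^{<j+1})-F(\xi^{<j})-a_j\zeta^{(j)}$ equals

$$(b_j-a_j)\zeta^{(j)}+\int_0^1(1-\theta)\,D^2F(\xi^{<j}+\theta\zeta^{(j)})(\zeta^{(j)},\zeta^{(j)})\,d\theta.$$

Leibniz's rule and (6) give $\|r_j\|_{C^n}=O(2^{j(n-2\alpha)})$ for all $n$. Interpolation between Sobolev norms gives $\|r_j\|_{H^{\mu+d/2}}=O(2^{j(\mu+d/2-2\alpha)})$, which is summable. Telescoping,

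$$F(\xi)=\sum_{j\ge1}a_j\zeta^{(j)}+\rho,\qquad\rho=F(\xi^{<1})+\sum_{j\ge1}r_j\in H^{\mu+d/2}\quad\text{almost surely}.$$

**Step 3: entropy, one scale at a time.** The comparison of conditional covariances below is in the spirit of Eldan, Mikulincer and Zhai (2020). Each frequency belongs to at most three of the annuli $\Omega_j=\{2^{j-2}\le|\omega|<2^{j+1}\}$. So we can realize the noise as a sum of independent fields,

$$\boldsymbol\epsilon=\epsilon'+\sum_{j\ge1}\epsilon^{(j)},$$

where $\epsilon^{(j)}$ carries one quarter of the variance at each frequency in $\Omega_j$ and none elsewhere. The field $\epsilon'$ keeps at least a quarter at every frequency, so its Cameron–Martin space is $H^{\mu+d/2}$.

Put $U_j=\epsilon^{(j)}+a_j\zeta^{(j)}$. Since $a_j$ has frequencies $|\omega|\le2^{j-2}$, the field $U_j$ is a real trigonometric polynomial with frequencies in $\Omega_j$. The space of these has dimension $O(2^{jd})$, and we give it the $L^2$ inner product.

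Condition on $\xi^{<j}$ and on the $\epsilon^{(i)}$ with $i<j$. This fixes $a_j$ and $U_1,\dots,U_{j-1}$. The conditional law of $U_j$ is $N(0,K_j+B_j)$, where $K_j$ is the covariance of $\epsilon^{(j)}$ and

$$K_j\succeq C^{-1}2^{-j(2\mu+d)}I,\qquad0\preceq B_j\preceq C2^{-j(2\nu+d)}I.$$

The eigenvalues $\lambda_i$ of $K_j^{-1/2}B_jK_j^{-1/2}$ lie in $[0,C2^{-2j(\nu-\mu)}]$. The relative entropy of this law with respect to $N(0,K_j)$ is therefore

$$\tfrac12\sum_i\{\lambda_i-\log(1+\lambda_i)\}\le\tfrac14\sum_i\lambda_i^2\le C2^{j\{d-4(\nu-\mu)\}}.$$

This is summable because $\nu>\mu+d/4$. By the chain rule and convexity, the relative entropy of $(U_j)_{j\le J}$ with respect to $(\epsilon^{(j)})_{j\le J}$ is bounded in $J$. The likelihood ratios form a uniformly integrable martingale, so the law of the sequence $(U_j)$ is absolutely continuous with respect to that of $(\epsilon^{(j)})$.

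Given $\xi$ and all the $\epsilon^{(j)}$, the law of $\epsilon'+\rho$ is equivalent to that of $\epsilon'$, by Result A.2. Hence the law of $((U_j),\epsilon'+\rho)$ is absolutely continuous with respect to that of $((\epsilon^{(j)}),\epsilon')$. Summing the components and restricting to $D$ shows that the law of $\mathbf Y$ is absolutely continuous with respect to $\gamma$.

**Step 4: equivalence.** The law $\lambda$ of $\mathbf Y$ given $E$ is also absolutely continuous with respect to $\gamma$. As the noise is independent of the latent process, $\lambda$ is the convolution of $\gamma$ with a probability measure. So Cameron–Martin translations preserve the null sets of both $\lambda$ and $\gamma$. The set $\{d\lambda/d\gamma>0\}$ is therefore invariant under these translations up to $\gamma$-null sets. It has positive measure, so it has measure one by Result A.2. Thus $\lambda$ is equivalent to $\gamma$.

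Finally, the set $\{y:P(E\mid\mathbf Y=y)=0\}$ is $\lambda$-null. It is then $\gamma$-null, and so it is null for the law of $\mathbf Y$. ∎

### Proof of Corollary 4.3

Condition on $X(\cdot,0)$ and start the clock at time one. The result is a model satisfying (A), since its mean $g(X(\cdot,0))$ is locally $C^\beta$ for some $\beta>\nu$. Theorem 4.1 gives the first assertion.

Next, $X(\cdot,1)=g(X(\cdot,0))+\eta(\cdot,1)$ is itself a snapshot at time zero, with signal smoothness $\nu_0$ and noise smoothness $\nu$. If $\nu_0\le\nu+d/4$, Theorem 4.1 applies to it. Replacing $(f,\epsilon)$ by $(af+b,a\epsilon)$, with $a\ne0$, preserves good configurations and leaves $X^\circ$ unchanged. So the reconstruction map returns $X^\circ(\cdot,0)$ when applied to $X^\circ(\cdot,1)$.

If $\nu_0>\nu+d/4$, let $E$ be an event of positive probability defined by $X(\cdot,0)$. Theorem 4.2 shows that its conditional probability given $X(\cdot,1)|_D$ is almost surely positive. Given that field, the snapshot $Y(\cdot,T)$ is independent of $E$. Hence $P(E\mid Y(\cdot,T))>0$ almost surely. Since $X^\circ(\cdot,0)$ is nondegenerate, it is not determined. ∎

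### Proof of Theorem 4.4

Rescale the state so that $\tau=1$. Put $Z_t=f\circ x_t$ and $M_{tu}=\Gamma(Z_t,Z_u)$ for $1\le t,u\le T$. Call a smooth function $G$ *visible* if the data determine $G(\xi)$ on $D$. By Lemma A.3, $\Gamma(G,H)$ and $\Gamma(G,Z_t)$ are visible whenever $G$ and $H$ are. A smooth quotient of visible functions is visible if its denominator is nonzero almost everywhere: we divide at the rational sites and extend by continuity. Note that $f'$ has isolated zeros, by Rolle's theorem.

For $t\ne u$, the fields $\epsilon(\cdot,t)$, $\epsilon(\cdot,u)$ and $\{\epsilon(\cdot,t)\pm\epsilon(\cdot,u)\}/\sqrt2$ have the same law. Their centering terms in Lemma A.3(c) cancel on subtraction. So the bracket of the two snapshots shows that $M_{tu}$ is visible, and the bracket of their sum with their difference shows that $M_{tt}-M_{uu}$ is visible. With $V_t=|\nabla x_t|^2$,

$$V_t=g'(x_{t-1})^2V_{t-1}+1,\qquad\Gamma(x_t,x_u)=V_t\prod_{t\le r<u}g'(x_r)\quad(t<u).$$

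Hence $M_{22}=M_{12}M_{23}/M_{13}$ is visible, and so is every $M_{tt}$.

Fix $t\ge2$. For $G=q(x_t)$ and $H=r(x_t)$, the same formulas give

$$\Gamma(G,H)-\frac{\Gamma(G,Z_{t-1})\,\Gamma(H,Z_{t-1})}{M_{t-1,t-1}}=q'(x_t)\,r'(x_t).$$

Take $(q,r)=(f,f)$, $((f')^2,f)$, $(f'',f)$ and $(f'',f'')$ in turn. This shows that $(f')^2$, $f''$, $f'f'''$ and $(f''')^2$, evaluated at $x_t$, are visible.

Consider two configurations with the same data, for which these reconstruction rules are valid. Write $X=X(\cdot,t)$. Then $\tilde f''(\tilde X)=f''(X)$, and the nonzero vectors $(\tilde f',\tilde f''')(\tilde X)$ and $(f',f''')(X)$ agree up to sign at each site. The sign is continuous on the connected set $D$, so it is a constant $\sigma_t$. By reflecting the second state variable, it suffices to treat $\sigma_t=1$.

Near a site with $f''(X)\ne0$, we have $\tilde X=q(X)$, where $\tilde f'\circ q=f'$. Then $q'(X)=f''(X)/\tilde f''(\tilde X)=1$. Since $X$ maps a ball onto an interval, $\tilde X-X$ is locally constant on $\{f''(X)\ne0\}$. On the complement, $X$ and $\tilde X$ take values in the countable zero sets of $f''$ and $\tilde f''$. So the continuous function $\tilde X-X$ has countable range, and is constant.

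Thus $\tilde X(\cdot,t)=\sigma_tX(\cdot,t)+c_t$ and $\tilde f'(\tilde X)=\sigma_tf'(X)$, so the quantities in (a) agree. Those in (b) agree because

$$M_{t-1,t}/M_{t-1,t-1}=f'(x_t)\,g'(x_{t-1})/f'(x_{t-1}).$$

The conditions on $f,g$ and the validity of the rules are Borel conditions, so Result A.1 completes the proof. ∎

### Proof of Proposition 4.5

Let $f$ have slope $b$. Take a nonzero $h\in C_c^\infty(D)$ that vanishes at $s_1$ and $s_2$. It belongs to the Cameron–Martin space of every Matérn field. Adding $h$ to $\eta(\cdot,T)$ and $-bh$ to $\epsilon(\cdot,T)$ therefore preserves null sets. This leaves every snapshot up to time $T$ unchanged, but changes $X^\circ(\cdot,T)$. ∎

### Proof of Theorem 5.1

A centered Gaussian function with kernel $e^{-\lambda(x-y)^2}$ can be written as $e^{-\lambda x^2}\sum_nN_n(\sqrt{2\lambda}\,x)^n/\sqrt{n!}$, with independent standard normal $N_n$. So $f$ is almost surely analytic. Given the parameters, $f'$ is a nondegenerate stationary ergodic Gaussian process. It is almost surely unbounded, and hence not periodic. An axis of symmetry would give a common zero of $f'$ and $f'''$. But a $C^1$ random curve in $\mathbb R^2$ with uniformly bounded one-point densities almost surely misses the origin (Azaïs and Wschebor, 2009, Proposition 6.11). Thus $f$, and likewise $g$, is almost surely admissible.

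(a) By continuity, the values $Y(s_i,T)$ generate the $\sigma$-field of the snapshot. By Theorem 4.1, $\Theta$ is almost surely equal to a function of them. Lévy's martingale theorem gives

$$E\{\varphi(\Theta)\mid Y(s_i,T),\ i\le n\}\to\varphi(\Theta)$$

almost surely, simultaneously for a countable convergence-determining class of bounded continuous $\varphi$.

(b) Condition on the noise parameters. Theorem 4.2, integrated over the other parameters and over $(f,g)$, shows that the law of $\mathbf Y$ is absolutely continuous with respect to the noise law. Step 4 of that proof applies unchanged to $E$ and to its complement. Integrating over the noise parameters, which are independent of $E$, shows that the laws of $\mathbf Y$ given $E$ and given its complement are equivalent. So $0<P(E\mid\mathbf Y)<1$ almost surely. By Lévy's theorem, this is the limit of the posterior probabilities. ∎
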